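# Amplitude damping is the least forgetful source of coherence influx in quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir with unitary input encoding needs a nonzero coherence influx to sustain an input-dependent signal. We ask how much memory it must give up in return. In dimension $d$, prescribing the influx of a channel $\mathcal E$ amounts to prescribing $B=\mathcal E(I)$. Writing $M=\min(I,B)$, we prove the following for all unitary encodings and all input sequences. (1) The determinant of the Pauli transfer matrix has modulus at most $(\det M)^d$. This gives the exact minimum of the total forgetting rate for every influx, and for invertible $B$ the minimizers are precisely the amplitude-damping channels composed with a unitary. (2) Amplitude damping maximizes the $\ell^p$ size of the exponentiated Lyapunov spectrum, up to a factor $\sqrt2$, for every $0<p\le2$. No dimension-independent factor exists for $p>2$. (3) The influxes that force the echo state property can be listed explicitly. We also derive a sharp relation between influx and spectral radius in two-qubit reset reservoirs, where such a relation had been suggested numerically.

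## I. Introduction

Quantum reservoir computing (QRC) [2] processes a time series by feeding it to a fixed open quantum system and training a linear readout. The system must forget its initial state, a requirement known as the echo state property (ESP) [3]. It should also keep many degrees of freedom alive long enough to record its inputs.

Martínez-Peña and Ortega [4] showed that a contractive unital reservoir eventually carries no signal. Kobayashi, Tran and Nakajima [1] named the non-unital part of the Pauli transfer matrix (PTM) the *coherence influx*, and showed that it is necessary for their nonstationary ESP. They also found signs that influx restricts memory. In their scalar model, a nonzero influx and a bounded state space force contraction. In their two-qubit simulations, the spectral radius appears to be bounded by a function of the influx that survives one step.

These observations suggest an extremal question: **among all reservoirs with a given coherence influx, which one forgets least?**

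The closest earlier result concerns one qubit. Milne *et al.* [5] showed that the largest steering ellipsoid with a given centre comes from amplitude damping. Their argument uses the geometry of the Bloch ball. In higher dimensions, Wolf and Cirac [6] bounded the determinant of a channel by one, and by a function of the purity of its Choi state. For stochastic matrices, the influx corresponds to the column sums. There the determinant is bounded through the Jurkat–Ryser permanent inequality [7], and Kirkland [8] identified the column sums that force a spectral gap. Recently, Baumann, Stein and Linnhoff-Popien [9] bounded the memory depth of a reservoir using the largest eigenvalue of $\mathcal E(I)$. Their bound relies on an additional layer of depolarizing noise, whereas we assume only the influx.

We find that the cost of an influx is set by the levels that it depletes, and that the levels it fills do not compensate for them. The main proof rescales a measurement associated with the channel, in the spirit of operator scaling [10], but with Hilbert–Schmidt norms in place of traces. An inequality between von Neumann entropies then gives the sharp bound.

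This paper makes three contributions.

- We determine the minimal total forgetting rate for every influx in every dimension, and we identify the minimizers.
- We bound the entire Lyapunov spectrum by the influx, with a dimension-independent constant and the optimal range of exponents.
- We bound the slowest mode sharply, account for the Hamiltonian case of the numerical observation in [1], and extend Kirkland's criterion to quantum reservoirs.

## II. Preliminaries

### A. Pauli transfer matrix

Let $\mathcal E$ be a channel, that is, a completely positive (CP) trace-preserving map, on $N$ qubits. Put $d=2^N$, and let $P_0=I,P_1,\dots,P_{d^2-1}$ be the Pauli strings. The PTM of $\mathcal E$ is

$$
\hat O=\Big(\tfrac1d\operatorname{tr}[P_i\,\mathcal E(P_j)]\Big)_{i,j}=\begin{pmatrix}1&\mathbf 0^T\\ \mathbf b&W\end{pmatrix},
$$

and $\mathbf b$ is the coherence influx. Our theorems hold for any $d\ge2$, with the Pauli strings replaced by an orthogonal Hermitian basis with the same normalization.

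Write $\mathrm{Ad}_K(X)=KXK^\dagger$. A unitary encoding applies $\mathrm{Ad}_{U(\mathbf u)}$ before $\mathcal E$. It acts on the coherence vector $\mathbf r$ by an orthogonal matrix $R(\mathbf u)$, so one step of the reservoir is

$$
\mathbf r^{(t)}=WR(\mathbf u_t)\,\mathbf r^{(t-1)}+\mathbf b .
$$

Reset operations are regarded as part of $\mathcal E$.

**Definition II.1.** *Influx operator*

The influx operator is $B=\mathcal E(I)=I+\sum_{i\ge1}b_iP_i$. We denote its eigenvalues by $\beta_1\ge\dots\ge\beta_d\ge0$, an orthonormal eigenbasis by $|1\rangle,\dots,|d\rangle$, and the matrix units by $E_{ij}=|i\rangle\langle j|$. We set

$$
m_j=\min(1,\beta_j),\qquad M=\sum_jm_jE_{jj},\qquad \nu=\operatorname{tr}M .
$$

The projector onto the levels with $\beta_j\ge1$ is $\Pi_+$, its rank is $k$, and $\Pi_-=I-\Pi_+$. The set of channels with influx operator $B$ is $\mathrm{Ch}(B)$.

Since $\operatorname{tr}B=d$, we have $k\ge1$ and $\nu=d(1-T)$, where $T$ is the trace distance between $I/d$ and $\mathcal E(I/d)$. Every driven step $\mathcal E\circ\mathrm{Ad}_{U(\mathbf u)}$ belongs to the same set $\mathrm{Ch}(B)$.

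### B. Echo state property and retention spectrum

Put $W_t=WR(\mathbf u_t)\cdots WR(\mathbf u_1)$. The (traditional) ESP holds if and only if $W_t\to0$ for every input sequence. To describe the decay of all modes, we use the singular values $s_1\ge s_2\ge\cdots$ of $W_t$.

**Definition II.2.** *Retention spectrum*

For a given input sequence, a retention spectrum consists of $\mu_0=1$ and a limit point $(\mu_1,\dots,\mu_{d^2-1})$ of the vectors $\big(s_i(W_t)^{1/t}\big)_i$ as $t\to\infty$.

Thus $\mu_i\in[0,1]$ is the fraction of the $i$-th mode retained per step, and $\mu_0$ represents the conserved trace. For a constant input $\mathbf u$, the numbers $\mu_1,\mu_2,\dots$ are the moduli of the eigenvalues of $WR(\mathbf u)$ [12]. For stationary ergodic inputs, their logarithms are almost surely the Lyapunov exponents.

### C. Amplitude damping with a prescribed influx

**Definition II.3.** *Amplitude-damping channel*

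A channel $\mathcal A\in\mathrm{Ch}(B)$ is an amplitude-damping channel if it has a Kraus representation

$$
\mathcal A(X)=\sqrt M X\sqrt M+\sum_lL_lXL_l^\dagger .
$$

**Lemma II.4.** *Structure of amplitude damping*

Such a channel exists for every $B\succeq0$ with $\operatorname{tr}B=d$. Its jump operators satisfy $L_l=\Pi_+L_l\Pi_-$, and its $d^2$ eigenvalues are the numbers $\sqrt{m_im_j}$.

In words, each depleted level $j$ decays into the filled levels with probability $1-\beta_j$. For $B=I+\gamma Z$, this is the usual qubit channel with damping probability $\gamma$.

## III. Main results

We write $\rho(W)$ for the spectral radius of $W$. All proofs are in the appendices.

### A. Total forgetting rate

**Theorem III.1.** *Minimal total forgetting*

For every $\mathcal E\in\mathrm{Ch}(B)$, every unitary encoding and every input sequence,

$$
\prod_i\mu_i=|\det W|\le\prod_{j=1}^d\min(1,\beta_j)^{d}. \tag{1}
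$$

The bound is attained for every $B$. If $B$ is invertible, equality holds if and only if $\mathcal E=\mathcal A\circ\mathrm{Ad}_U$ for an amplitude-damping channel $\mathcal A\in\mathrm{Ch}(B)$ and a unitary $U$.

For one qubit, (1) is the bound $|\det W|\le(1-\|\mathbf b\|)^2$ of [5]. In general, (1) and Jensen's inequality bound the mean forgetting rate:

$$
\frac1{d^2}\sum_i\log\frac1{\mu_i}\ \ge\ \frac1d\sum_j\log\frac1{m_j}\ \ge\ \log\frac1{1-T}\ \ge\ T .
$$

For comparison, the determinant bound of [6], applied to the adjoint of the unital map $\mathrm{Ad}_{B^{-1/2}}\circ\mathcal E$, gives $|\det W|\le(\det B)^d$. In that estimate the filled levels cancel the depleted ones, leaving a rate of second order in $\mathbf b$. The true minimal rate is of first order.

### B. Number of long-lived modes

A determinant can be made small by a few very fast modes. The next theorem shows that the cost of the influx cannot be confined in this way.

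**Theorem III.2.** *Bound on the whole retention spectrum*

Let $S_p=\sum_jm_j^{p/2}$.

1. Let $0<p\le2$. For every $\mathcal E\in\mathrm{Ch}(B)$, every unitary encoding and every input sequence,
$$
\sum_{i=0}^{d^2-1}\mu_i^p\ \le\ \Big(\sqrt{k/S_p}+\sqrt{1-k/S_p}\Big)^pS_p^2\ \le\ 2^{p/2}S_p^2. \tag{2}
$$
An undriven amplitude-damping channel has $\sum_i\mu_i^p=S_p^2$.
2. For each $p>2$, the ratio $\sum_i\mu_i^p/S_p^2$ is unbounded over channels on arbitrarily many qubits, even without driving.

**Corollary III.3.** *Counting long-lived modes*

For $0<r\le1$, at most $2\nu^2/r^2=2\cdot4^N(1-T)^2/r^2$ of the $\mu_i$ are at least $r$.

In particular, fix $r$ and $0<\gamma<1$, and let $B=(I+\gamma Z)^{\otimes N}$. The maximal number of such modes, over $\mathrm{Ch}(B)$ and all encodings and inputs, is $c_\gamma^{\,2N+o(N)}$, where

$$
c_\gamma=\min_{0\le s\le1}\big[(1+\gamma)^s+(1-\gamma)^s\big]<2 .
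$$

A reservoir with the influx of independent qubit decay therefore has only an exponentially small fraction of long-lived modes, however its dissipation is engineered.

**Remark III.4.** *Reservoirs with the ESP*

Mixing a channel with weight $\varepsilon>0$ of $X\mapsto\operatorname{tr}(X)B/d$ preserves $B$, multiplies $W$ by $1-\varepsilon$, and ensures the ESP. Requiring the ESP therefore does not change the suprema of the left-hand sides of (1) and (2).

We do not know whether the factor $2^{p/2}$ in (2) can be replaced by one.

### C. The slowest mode

A single mode can decay more slowly than any mode of amplitude damping, so $\mu_1$ needs a separate analysis.

**Theorem III.5.** *Contraction under strong influx*

If $\nu<2$, every $\mathcal E\in\mathrm{Ch}(B)$ contracts trace distances by a factor of at most

$$
\sqrt{1-(2-\nu)^2}. \tag{3}
$$

This number therefore bounds $\rho(W)$, all $\rho(WR(\mathbf u))$, and $\mu_1$. For every $d$ and every $\nu\in[1,2]$, some channel with this value of $\nu$ has $\rho(W)$ equal to (3).

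In particular, the ESP holds whenever $\|\mathbf b\|^2>(d-1)(d-2)/d$, and this threshold cannot be lowered.

For a qubit, (3) is the elementary bound $\sqrt{1-\|\mathbf b\|^2}$ on the semiaxes of the image of the Bloch ball. Applied to the memory qubit of a reset reservoir, it supplies the function suggested by Fig. 3 of [1] in the case of Hamiltonian dynamics.

**Corollary III.6.** *Two-qubit reset reservoirs*

Let $\mathcal E$ consist of a two-qubit unitary and the reset of one qubit, in either order. Then

$$
\rho(W)^2+\frac{\|W\mathbf b\|^2}{2\|\mathbf b\|^2}\le1 .
$$

Equality is attained for every value of $\|W\mathbf b\|/\|\mathbf b\|$ in $[0,\sqrt2]$.

The full spectrum of $B$ decides whether the influx alone guarantees the ESP.

**Theorem III.7.** *Influxes that force the ESP*

Every channel in $\mathrm{Ch}(B)$ has the ESP under every unitary encoding if and only if $\beta_2<1$ and at least one of the following holds:

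- (a) $\beta_1<2$;
- (b) $\beta_1+\beta_d>d-1$ and $\beta_1\ne d-1$.

In that case, forgetting is exponentially fast, uniformly in the channel, the encoding and the input. Otherwise, some channel in $\mathrm{Ch}(B)$ has the eigenvalue $-1$.

The counterexamples in the proof are classical channels, so this criterion coincides with Kirkland's for stochastic matrices [8]. What is added here is that quantum channels create no further obstruction.

The guarantee is not monotone in the influx. For example, take the influx of resetting two qubits jointly to $|00\rangle$ with probability $\gamma$. It forces the ESP exactly when $\gamma\in(0,\tfrac13)\cup(\tfrac12,1]$ and $\gamma\ne\tfrac23$.

## IV. Conclusions

The memory that a reservoir must give up for its coherence influx is governed by $\min(I,\mathcal E(I))$. The determinant of this operator gives the exact minimal total forgetting rate. Its trace limits the number of long-lived modes and, when it is below two, the lifetime of every mode. These bounds require only the image of the maximally mixed state, and they hold for all unitary encodings and all inputs.

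The optimal constant in (2) remains open. Our results also concern forgetting only. The nonstationary ESP of [1] requires input dependence as well, which no influx can guarantee, since $W=0$ is compatible with every $B$.

## Appendix A: Preparation for the proofs

We write $\|\cdot\|_p$ for the Schatten norm, which is a quasi-norm when $p<1$. Singular values of a superoperator $\Lambda$ refer to the Hilbert–Schmidt inner product. Thus $\|\Lambda\|_2$ equals the 2-norm of the Choi matrix $\sum_{ij}E_{ij}\otimes\Lambda(E_{ij})$. Note that $|\det\mathrm{Ad}_g|=|\det g|^{2d}$.

We put $\eta(x)=-x\log x$, $H(X)=\operatorname{tr}\eta(X)$ and $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$. Besides Hadamard's inequality and Weyl's monotonicity principle, we use the following standard facts [13–15].

- **(F1)** For Hermitian $X,Y$ and a density matrix $Q$, the Golden–Thompson inequality and the Gibbs variational principle give $\log\operatorname{tr}(e^Xe^Y)\ge\operatorname{tr}Q(X+Y)+H(Q)$.
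- **(F2)** For positive definite matrices with $\sum_jY_j\preceq G$, we have $\sum_jD(X_j\|Y_j)\ge D(\sum_jX_j\|G)$. This follows from joint convexity and homogeneity of $D$, and operator monotonicity of the logarithm.
- **(F3)** Hölder's inequality $\|XY\|_c\le\|X\|_a\|Y\|_b$ holds for all $a,b,c\in(0,\infty]$ with $1/c=1/a+1/b$.
- **(F4)** A CP map with $\Lambda(I)\preceq I$ satisfies the Schwarz inequality $\Lambda(X)\Lambda(X)^\dagger\preceq\Lambda(XX^\dagger)$.

**Lemma A.1.** *Positive block matrices*

If $\mathsf C=\begin{pmatrix}X&Z\\Z^\dagger&Y\end{pmatrix}\succeq0$, then $\|Z\|_2^2\le\|X\|_2\|Y\|_2$, and hence $\|\mathsf C\|_2\le\|X\|_2+\|Y\|_2$.

*Proof.* Write $Z=X^{1/2}KY^{1/2}$ with a contraction $K$. Then $\|Z\|_2^2=\operatorname{tr}(XKYK^\dagger)\le\|X\|_2\|Y\|_2$. ∎

**Lemma A.2.** *Entropy of a partial sum*

Let $Q_1,\dots,Q_d$ be density matrices with $\sum_jQ_j=I$. For any index set $J$,

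$$
H\Big(\sum_{j\in J}Q_j\Big)\le\frac12\sum_{j=1}^dH(Q_j).
$$

*Proof.* We first recall Rotfel'd's inequality. If $f$ is concave on $[0,1]$ with $f(0)=0$, and $X_j\succeq0$ satisfy $\sum_jX_j\preceq I$, then

$$
\operatorname{tr}f\Big(\sum_jX_j\Big)\le\sum_j\operatorname{tr}f(X_j).
$$

Indeed, $\sum_jX_j$ has the same nonzero eigenvalues as the block matrix $(X_i^{1/2}X_j^{1/2})_{ij}$, and deleting the off-diagonal blocks cannot decrease $\operatorname{tr}f$.

Put $Q=\sum_{j\in J}Q_j=I-\sum_{j\notin J}Q_j$. Taking $f(x)=\eta(x)$, and then $f(x)=\eta(1-x)$, gives

$$
H(Q)\le\sum_{j\in J}H(Q_j),\qquad H(Q)\le\sum_{j\notin J}H(I-Q_j).
$$

The lemma follows by adding these, once we know that $H(I-Q_j)\le H(Q_j)$.

This last inequality is the nonnegativity of the Bethe entropy [11], and we include a proof. Let $\psi(x)=\eta(x)-\eta(1-x)$. On $[0,\frac12]$ this function is concave and vanishes at both endpoints, so it is nonnegative and subadditive there. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $Q_j$, which sum to one. If $x_1\le\frac12$, every $\psi(x_i)$ is nonnegative. Otherwise, $\sum_{i\ge2}\psi(x_i)\ge\psi(1-x_1)=-\psi(x_1)$. In both cases $\sum_i\psi(x_i)\ge0$. ∎

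**Lemma A.3.** *Hilbert–Schmidt scaling of a measurement*

Let $F_1,\dots,F_d$ be positive definite $d\times d$ matrices with $\sum_jF_j=I$. There is a matrix $g$ with $\det g=1$ such that

$$
\prod_j\|gF_jg^\dagger\|_2\le\prod_j\min(1,\operatorname{tr}F_j).
$$

*Proof.* Since $\|gF_jg^\dagger\|_2\ge\lambda_{\min}(F_j)\|g\|_\infty^2$, the left-hand side attains its minimum on $\{\det g=1\}$. Fix a minimizer and put

$$
n_j=\|gF_jg^\dagger\|_2,\qquad Y_j=gF_jg^\dagger/n_j,\qquad Q_j=Y_j^2,\qquad G=gg^\dagger .
$$

Each $Q_j$ is a density matrix, and $\operatorname{tr}Q_j\log Y_j=-\frac12H(Q_j)$.

Replace $g$ by $e^{sX}g$, with $X$ Hermitian and traceless. The derivative of $\sum_j\log n_j$ at $s=0$ is $2\operatorname{tr}(X\sum_jQ_j)$, and it must vanish. Hence $\sum_jQ_j$ is a multiple of $I$. Its trace is $d$, so $\sum_jQ_j=I$.

Let $J=\{j:\operatorname{tr}F_j\ge1\}$, which is nonempty, and let $Q=\sum_{j\in J}Q_j$. We estimate the indices outside and inside $J$ separately.

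For $j\notin J$, we use $\operatorname{tr}F_j=n_j\operatorname{tr}(Y_jG^{-1})$. By (F1) with the density matrix $Q_j$,

$$
\log n_j\le\log\operatorname{tr}F_j-\tfrac12H(Q_j)+\operatorname{tr}Q_j\log G. \tag{A1}
$$

For the indices in $J$, we use $\sum_{j\in J}n_jY_j\preceq G$. Since $D(Q_j\|n_jY_j)=-\frac12H(Q_j)-\log n_j$, (F2) gives

$$
\sum_{j\in J}\log n_j\le H(Q)-\tfrac12\sum_{j\in J}H(Q_j)+\operatorname{tr}Q\log G. \tag{A2}
$$

Add (A2) and the inequalities (A1). The terms containing $G$ sum to $\operatorname{tr}\log G=0$, so

$$
\sum_j\log n_j\le\sum_{j\notin J}\log\operatorname{tr}F_j+\Big[H(Q)-\tfrac12\sum_jH(Q_j)\Big].
$$

The bracket is nonpositive by Lem. A.2. ∎

**Lemma A.4.** *Weighted Hilbert–Schmidt bound*

Let $\Lambda$ be a CP map between matrix algebras, possibly of different sizes. Suppose that $\Lambda(I)\preceq I$ or $\Lambda^*(I)\preceq I$. Then, for all $A,C\succeq0$,

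$$
\|\mathrm{Ad}_{C^{1/4}}\circ\Lambda\circ\mathrm{Ad}_{A^{1/4}}\|_2^2\le\operatorname{tr}A\,\operatorname{tr}C .
$$

*Proof.* Taking adjoints exchanges the two cases, so assume $\Lambda(I)\preceq I$. Work in eigenbases of $A$ and $C$, with eigenvalues $a_i$ and $c_v$. Put $x_{ijvw}=|\langle v|\Lambda(E_{ij})|w\rangle|^2$, so that $x_{ijvw}=x_{jiwv}$. By (F4), for every $j$ and $v$,

$$
\sum_{i,w}x_{ijvw}=\sum_i\langle v|\Lambda(E_{ij})\Lambda(E_{ij})^\dagger|v\rangle\le\sum_i\langle v|\Lambda(E_{ii})|v\rangle\le1 .
$$

The squared norm in the statement is therefore

$$
\sum\sqrt{a_ia_jc_vc_w}\,x_{ijvw}\le\sum\frac{a_jc_v+a_ic_w}{2}\,x_{ijvw}=\sum a_jc_v\,x_{ijvw}\le\operatorname{tr}A\,\operatorname{tr}C,
$$

where each sum runs over all four indices. ∎

## Appendix B: Proofs of theorems

### 1. Proof of Lem. II.4

If $B=I$, take the identity channel. Otherwise $\operatorname{tr}(B-M)=\operatorname{tr}(I-M)=d-\nu>0$, and we may take

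$$
\mathcal A(X)=\sqrt MX\sqrt M+\operatorname{tr}[(I-M)X]\,\frac{B-M}{d-\nu}.
$$

For any amplitude-damping channel, $\sum_lL_lL_l^\dagger=B-M$ is supported on $\Pi_+$, and $\sum_lL_l^\dagger L_l=I-M$ is supported on $\Pi_-$. Hence $L_l=\Pi_+L_l\Pi_-$. The jump term sends the block $\Pi_-X\Pi_-$ into the $\Pi_+$ block and annihilates the other three blocks. Thus $\mathcal A$ is triangular in a suitable ordering of the $E_{ij}$, with diagonal entries $\sqrt{m_im_j}$. ∎

### 2. Proof of Thm. III.1

Since $R(\mathbf u)$ is orthogonal, $\prod_i\mu_i=|\det W|=|\det\mathcal E|$. By Lem. II.4, every $\mathcal A\circ\mathrm{Ad}_U$ attains the value $(\det M)^d$.

*The inequality.* For $0<\varepsilon<1$, let $\mathcal E_\varepsilon(X)=(1-\varepsilon)\mathcal E(X)+\varepsilon\operatorname{tr}(X)I/d$. Its influx operator is $B_\varepsilon=(1-\varepsilon)B+\varepsilon I$, and we put $M_\varepsilon=\min(I,B_\varepsilon)$. The matrices $F_j=\mathcal E_\varepsilon^*(E_{jj})$ are positive definite and sum to $I$. Their traces are the eigenvalues of $B_\varepsilon$.

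Take $g$ from Lem. A.3 and define

$$
n_j=\|gF_jg^\dagger\|_2,\qquad h=\sum_jn_j^{-1/2}E_{jj},\qquad\Lambda_\varepsilon=\mathrm{Ad}_g\circ\mathcal E_\varepsilon^*\circ\mathrm{Ad}_h .
$$

The map $\Lambda_\varepsilon$ is CP, and $\|\Lambda_\varepsilon(E_{jj})\|_2=1$. Lem. A.1, applied to blocks of its Choi matrix, gives $\|\Lambda_\varepsilon(E_{ij})\|_2\le1$ for all $i,j$. These are the column norms of $\Lambda_\varepsilon$, so $|\det\Lambda_\varepsilon|\le1$ by Hadamard's inequality. Consequently,

$$
|\det\mathcal E_\varepsilon|=|\det\Lambda_\varepsilon|\Big(\prod_jn_j\Big)^d\le\Big(\prod_jn_j\Big)^d\le(\det M_\varepsilon)^d. \tag{B1}
$$

Letting $\varepsilon\to0$ proves (1).

*The case of equality.* Suppose that $|\det\mathcal E|=(\det M)^d>0$. Then (B1) forces $\prod_jn_j\to\det M$ and $|\det\Lambda_\varepsilon|\to1$. The maps $\Lambda_\varepsilon$ are bounded, so a subsequence converges to a CP map $\Lambda$. Equality in Hadamard's inequality shows that the matrices $\Lambda(E_{ij})$ are orthonormal.

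In particular, the $d$ nonzero positive matrices $\Lambda(E_{jj})$ have mutually orthogonal ranges. Each therefore has rank one and trace one. The Choi matrix of $\Lambda$ thus has trace $d$ and 2-norm $d$, so it has rank one. Hence $\Lambda=\mathrm{Ad}_V$ with $|\det V|=1$.

To transfer this information to $\mathcal E$, define, for a CP map $\Psi$,

$$
\kappa(\Psi)=\max\{|\det K|^2:\ \Psi-\mathrm{Ad}_K\text{ is CP}\}.
$$

If $\mathsf C$ is the Choi matrix of $\Psi$, the admissible $K$ are those whose vectorization is $\mathsf C^{1/2}v$ with $\|v\|\le1$. The maximum therefore exists and is continuous in $\Psi$. Moreover, $\kappa(\Psi^*)=\kappa(\Psi)$, and $\kappa(\mathrm{Ad}_g\circ\Psi\circ\mathrm{Ad}_h)=|\det gh|^2\kappa(\Psi)$ for invertible $g,h$. Along the subsequence,

$$
\kappa(\mathcal E)=\lim\kappa(\mathcal E_\varepsilon)=\lim\Big(\kappa(\Lambda_\varepsilon)\prod_jn_j\Big)=\det M .
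$$

So $\mathcal E$ has a Kraus operator $K$ with $\det(KK^\dagger)=\det M$. Trace preservation makes $K$ a contraction, and $\mathcal E(I)=B$ gives $KK^\dagger\preceq B$. Hence $\langle j|KK^\dagger|j\rangle\le m_j$ for every $j$. Equality in Hadamard's inequality for the positive definite matrix $KK^\dagger$ now gives $KK^\dagger=M$. Thus $K=\sqrt MU$ for a unitary $U$, and $\mathcal E\circ\mathrm{Ad}_{U^\dagger}$ is an amplitude-damping channel. ∎

### 3. Proof of Thm. III.2

*Statement 1.* The value for amplitude damping follows from Lem. II.4. For the upper bound, we construct one change of coordinates that works for every member of $\mathrm{Ch}(B)$.

We may assume that $M$ is invertible. Otherwise, replace each vanishing $m_j$ by $\varepsilon>0$ in the argument below and let $\varepsilon\to0$ in the final inequality.

Put $q=p/2$ and $S=S_p=\operatorname{tr}M^q$. For $\Phi\in\mathrm{Ch}(B)$, let

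$$
\Phi'=\mathrm{Ad}_{M^{-1/2}}\circ\Phi,\qquad\Theta=\mathrm{Ad}_{M^{q/4}}\circ\Phi'\circ\mathrm{Ad}_{M^{q/4}} .
$$

The map $\mathrm{Ad}_{\Pi_+}\circ\Phi'=\mathrm{Ad}_{\Pi_+}\circ\Phi$ does not increase traces. The map $\mathrm{Ad}_{\Pi_-}\circ\Phi'$ sends $I$ to $\Pi_-M^{-1}B\preceq I$. Lem. A.4 therefore applies to both, with $A=M^q$ and $C=\Pi_\pm M^q$, and gives

$$
\|\mathrm{Ad}_{\Pi_+}\circ\Theta\|_2^2\le Sk,\qquad\|\mathrm{Ad}_{\Pi_-}\circ\Theta\|_2^2\le S(S-k).
$$

The Choi matrices of these two maps are complementary diagonal blocks of the Choi matrix of $\Theta$. By Lem. A.1,

$$
\|\Theta\|_2\le\Gamma S,\qquad\Gamma=\sqrt{k/S}+\sqrt{1-k/S}\le\sqrt2 .
$$

Now consider the map

$$
\widetilde\Phi=\mathrm{Ad}_{M^{-q/4}}\circ\Phi\circ\mathrm{Ad}_{M^{q/4}}=\mathrm{Ad}_{M^{(1-q)/2}}\circ\Theta,
$$

which is similar to $\Phi$. Define $a\in(0,\infty]$ by $1/a=1/p-1/2$. The singular values of $\mathrm{Ad}_{M^{(1-q)/2}}$ are $(m_im_j)^{(1-q)/2}$, so its Schatten $a$-norm is $S^{2/a}$. By (F3),

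$$
\|\widetilde\Phi\|_p\le\Gamma S^{2/p}\qquad\text{for all }\Phi\in\mathrm{Ch}(B).
$$

Apply this to the driven steps $\Phi_\tau=\mathcal E\circ\mathrm{Ad}_{U(\mathbf u_\tau)}$. Repeated use of (F3) gives

$$
\sum_is_i(\widetilde\Phi_t\cdots\widetilde\Phi_1)^{p/t}\le\prod_{\tau=1}^t\|\widetilde\Phi_\tau\|_p^{p/t}\le\Gamma^pS^2. \tag{B2}
$$

The PTM of $\Phi_t\cdots\Phi_1$ is

$$
\begin{pmatrix}1&\mathbf 0^T\\\mathbf b_t&I\end{pmatrix}\begin{pmatrix}1&\mathbf 0^T\\\mathbf 0&W_t\end{pmatrix},
$$

where $\mathbf b_t$ is the coherence vector of a state and is therefore bounded. Hence the ordered singular values of $\widetilde\Phi_t\cdots\widetilde\Phi_1$ and of $1\oplus W_t$ agree up to factors bounded above and below independently of $t$. These factors disappear on taking $t$-th roots, and (B2) yields (2).

*Statement 2.* Partition a basis into sets $V_0,\dots,V_n$ of sizes $1=\ell_0<\ell_1<\dots<\ell_n$. Let the channel measure in this basis and, after an outcome in $V_j$, prepare the uniform mixture on $V_{j+1}$, with indices taken modulo $n+1$. It permutes $n+1$ linearly independent states cyclically, so $\sum_i\mu_i^p\ge n+1$.

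Its influx operator equals $\ell_n$ on $V_0$ and $\ell_{j-1}/\ell_j$ on $V_j$ for $j\ge1$. Hence

$$
S_p=1+\sum_{j=1}^n\ell_{j-1}^{p/2}\,\ell_j^{1-p/2}.
$$

For $p>2$, we can choose the $\ell_j$ successively so large that $S_p\le2$. Increasing $\ell_n$ further makes the dimension a power of two. The ratio is then at least $(n+1)/4$, and $n$ is arbitrary. ∎

### 4. Proof of Cor. III.3

The first claim follows from (2) with $p=2$.

For the second, let $f(s)=(1+\gamma)^s+(1-\gamma)^s$. This function is strictly convex and $f(0)=f(1)=2$, so its minimum over $s\ge0$ is $c_\gamma\in(1,2)$. Since $\min(1,\beta)\le\beta^s$ for $0\le s\le1$, we have $\nu\le c_\gamma^N$. This gives the upper bound.

An undriven amplitude-damping channel has $k^2$ modes with $\mu_i=1$. Here $k/2^N$ is the probability that a sum of $N$ independent variables, each uniform on $\{\log(1+\gamma),\log(1-\gamma)\}$, is nonnegative. Cramér's theorem gives $k=c_\gamma^{N+o(N)}$. ∎

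### 5. Proof of Thm. III.5

Let $\tau(\mathcal E)$ be the maximal trace distance between the outputs of two orthogonal pure states. A traceless Hermitian $X$ is a nonnegative combination, of total weight $\|X\|_1/2$, of differences of such states. Hence $\|\mathcal E(X)\|_1\le\tau(\mathcal E)\|X\|_1$.

If $\nu<2$, then $k=1$ and $\theta:=\nu-1=\sum_{j\ge2}\beta_j<1$. Let $\sigma,\sigma'$ be the outputs of two orthogonal pure states, so that $\sigma+\sigma'\preceq B$. Define $\alpha,\alpha'\in[0,\pi/2]$ by $\cos^2\alpha=\langle1|\sigma|1\rangle$ and $\cos^2\alpha'=\langle1|\sigma'|1\rangle$. Then $\sin^2\alpha+\sin^2\alpha'\le\theta$, and so

$$
\cos(\alpha+\alpha')\cos(\alpha-\alpha')=1-\sin^2\alpha-\sin^2\alpha'\ge1-\theta>0 .
$$

Thus $\cos(\alpha+\alpha')\ge1-\theta$.

Let $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$ be the fidelity. The angle $\arccos F$ is a metric, and the trace distance is at most $\sqrt{1-F^2}$ [14]. The triangle inequality through $E_{11}$ gives $F(\sigma,\sigma')\ge1-\theta=2-\nu$. This proves (3).

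For sharpness, let $0\le\theta\le1$. Measure in the basis $(|1\rangle\pm|2\rangle)/\sqrt2,|3\rangle,\dots,|d\rangle$. After the first two outcomes prepare $\sqrt{1-\theta/2}\,|1\rangle\pm\sqrt{\theta/2}\,|2\rangle$, respectively, and otherwise prepare $|1\rangle$. This channel has $B=\operatorname{diag}(d-\theta,\theta,0,\dots,0)$ and $\nu=1+\theta$. The matrix $E_{12}+E_{21}$ is an eigenvector with eigenvalue $\sqrt{\theta(2-\theta)}$, which equals (3).

Finally, $\operatorname{tr}B^2=d(1+\|\mathbf b\|^2)$, so the condition on $\|\mathbf b\|$ reads $\operatorname{tr}B^2>(d-1)^2+1$. If $\beta_1\le d-1$, the spectrum of $B$ would be majorized by $(d-1,1,0,\dots,0)$, contradicting this condition. Hence $\beta_1>d-1$ and $\nu<2$. The example with $\theta=1$ lies exactly at the threshold and has $\rho(W)=1$. ∎

### 6. Proof of Cor. III.6

The two orders give unitarily conjugate channels, with the same $\rho(W)$, $\|\mathbf b\|$ and $\|W\mathbf b\|$. We may therefore take $\mathcal E(X)=|0\rangle\langle0|\otimes\operatorname{tr}_1(UXU^\dagger)$. Define the qubit channel

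$$
\mathcal F(Y)=\operatorname{tr}_1\big[U(|0\rangle\langle0|\otimes Y)U^\dagger\big],
$$

and let $\mathbf c$ be its coherence influx. The channels $\mathcal E$ and $\mathcal F$ are compositions of the same two maps in opposite orders. They have the same nonzero eigenvalues, with multiplicities. Thm. III.5 for $\mathcal F$ gives $\rho(W)^2\le1-\|\mathbf c\|^2$, which also holds when $\mathbf c=\mathbf 0$.

On the other hand, $B-I=Z\otimes I$ and

$$
\mathcal E(Z\otimes I)=(I+Z)\otimes(\mathcal F(I)-I).
$$

Hence $\|\mathbf b\|=1$ and $\|W\mathbf b\|^2=2\|\mathbf c\|^2$, which proves the inequality. The extremal qubit channels of the preceding proof have two Kraus operators, so each of them arises as $\mathcal F$ for some $U$. ∎

### 7. Proof of Thm. III.7

*Sufficiency.* We show that $\tau(\Phi_d\cdots\Phi_1)<1$ for all $\Phi_1,\dots,\Phi_d\in\mathrm{Ch}(B)$. Compactness of $\mathrm{Ch}(B)$ then gives uniform exponential forgetting.

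Suppose instead that two states are still orthogonal after these $d$ steps. They are then orthogonal at all earlier times. Let $\Pi_t,\Pi_t'$ be their support projectors at time $t$, with ranks $r_t,r_t'\ge1$. For $t\ge1$, the matrices

$$
X_t=\Phi_t(\Pi_{t-1}),\qquad X_t'=\Phi_t(\Pi_{t-1}')
$$

have the orthogonal supports $\Pi_t,\Pi_t'$ and the traces $r_{t-1},r_{t-1}'$. Also $X_t+X_t'\preceq B$, so the $j$-th largest eigenvalue of $X_t+X_t'$ is at most $\beta_j$.

In case (a), $r_{t-1}\le\beta_1+\dots+\beta_{r_t}<r_t+1$. Hence $r_t\ge r_{t-1}$, and likewise $r_t'\ge r_{t-1}'$. If neither rank increased, each of $X_t,X_t'$ would have an eigenvalue at least one, contradicting $\beta_2<1$. So $r_t+r_t'$ increases at every step, and $r_d+r_d'>d$. This is impossible.

In case (b), $\beta_2+\dots+\beta_{d-1}<1$. Choose one of $X_t,X_t'$ that carries the largest eigenvalue of their sum. The other has trace at least one, and its eigenvalues are bounded, in order, by $\beta_2,\beta_3,\dots$. It must therefore have rank $d-1$, and the chosen one has rank one. At $t=1$ this gives $\Pi_1+\Pi_1'=I$, so $X_2+X_2'=B$. At $t=2$ the chosen matrix then has trace $\beta_1$, whence $\beta_1\in\{r_1,r_1'\}=\{1,d-1\}$. The first value contradicts $\beta_2<1$, and the second is excluded by (b).

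*Necessity.* Suppose that the criterion fails. We find an integer $1\le r\le d-1$ such that

$$
\beta_1\ge r,\qquad\beta_2+\dots+\beta_{r+1}\ge1. \tag{B3}
$$

If $\beta_2\ge1$, take $r=1$. If $\beta_1=d-1$, take $r=d-1$.

In the remaining case, $\beta_2<1$, $\beta_1\ge2$ and $\beta_2+\dots+\beta_{d-1}\ge1$. Take the least $r$ satisfying the second inequality of (B3), so that $2\le r\le d-2$. If $r=2$, the first inequality already holds. If $r\ge3$, minimality gives

$$
\beta_2+\dots+\beta_r<1,\qquad\beta_{r+1}+\beta_{r+2}\le\beta_2+\beta_3<1 .
$$

The last $d-r-2$ eigenvalues are each below one, so $\beta_1>d-2-(d-r-2)=r$.

Let $\sigma$ be the state proportional to $\sum_{j=2}^{r+1}\beta_jE_{jj}$. By (B3), the matrix $B-rE_{11}-\sigma$ is positive semidefinite, and its trace is $d-r-1$. Define a channel by measuring in the eigenbasis of $B$ and preparing

- $\sigma$ after outcome $1$;
- $E_{11}$ after outcomes $2,\dots,r+1$;
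- $(B-rE_{11}-\sigma)/(d-r-1)$ after any remaining outcome.

This channel belongs to $\mathrm{Ch}(B)$ and exchanges $E_{11}$ with $\sigma$. It has the eigenvalue $-1$ and fails the ESP under the identity encoding. ∎
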